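\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DX}{\mathsf{D}^X_\tau}
\newcommand{\DY}{\mathsf{D}^Y_\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Jointly Optimal vs Posterior Lists in Decentralized Brute-Force Attacks: Beyond the Guessing Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

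\begin{abstract}
Several attackers may each hold a different clue about the same password and search for it in parallel without communicating. Salamatian, Huleihel, Beirami, Cohen and M\'edard found the exponential growth rate of the time to the first success when every attacker guesses in order of posterior probability. For general channels, they left open whether jointly designed lists can do better.

We solve the joint problem for i.i.d.\ passwords of length $n$ over a finite alphabet, a fixed number $m$ of agents, and conditionally independent observations through one discrete memoryless channel. For every such source and channel and every $\rho>0$, we determine the least $\rho$-th moment of the search time up to constant factors. Its order is $n^{-\gamma}Z^n$, where $Z$ is a power of a matrix norm and $\gamma$ is explicit. For $m\ge2$ we also find the leading constant under a non-lattice condition, which holds for almost every source and channel with at least two input and two output letters. We prove corresponding results for posterior lists, provided that some posterior is non-uniform on its support. Posterior lists are usually exponentially suboptimal: for $m\ge2$, a given $\rho$, and any informative channel with positive transition probabilities, they attain the optimal exponent for exactly one source distribution.
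\end{abstract}

\section{Introduction}

An attacker who holds a hashed password can test candidates against it for as long as her budget allows. The protection offered by the password is therefore measured by the number of candidates she must try, which is called the \emph{guesswork}. In a targeted attack she also knows something about the victim, for example a similar password leaked from another site. A lone attacker should then try the candidates in decreasing order of posterior probability. We call this ordering the \emph{posterior list}.

Salamatian, Huleihel, Beirami, Cohen and M\'edard \cite{source} studied a team of $m$ such agents. Each sees the password through an independent copy of a memoryless channel, the agents do not communicate, and the attack ends at the first success. Their main result \cite[Theorem~3]{source} is a single-letter formula for the exponent of the $\rho$-th moment of the duration when all agents use posterior lists. They asked whether lists designed jointly, before any observation is made, could do better \cite[Remark~1]{source}. For uniform bits observed through a binary erasure channel (BEC) or a binary symmetric channel (BSC), they found no gain in the exponent.

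We show that these symmetric examples are exceptional. The work of one agent matters only when all the others are slow, and this event makes the letters that the channel hides well more likely. An agent should account for this when ordering its candidates. We identify the right ordering and compute its cost, well beyond the exponent.

\noindent\textbf{Related Work:} Massey \cite{massey} introduced guesswork. Arikan \cite{arikan} bounded its moments for one agent with side-information, within a factor of order $n^\rho$. Large deviation principles were proved in \cite{cd} and, with side-information, in \cite{li}; explicit conditional tail exponents were recently given by Girish, Motter and Telatar \cite{girish}. The minimum of several guessworks is treated in \cite{multiuser,li} for independent secrets, where the effect described above is absent. Agents that are unsynchronized, and guess at random, are the subject of \cite{botnets,mc}. For a common secret and separate observations, the strongest results we know are those of \cite{source} and its precursor \cite{isit}. They concern exponents only.

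Several of our tools come from other problems. Counting sequences with the Berry--Esseen theorem, which saves a factor $\sqrt n$, is familiar from lossless compression \cite{strassen,kv,gk}. Our sharp converse adapts the hypothesis-testing argument behind the sphere-packing bound \cite{sgb}, whose polynomial factor also depends on a degeneracy of the channel \cite{aw}. Lemma~\ref{lem:llt} is a variant of Stone's local limit theorem \cite{stone}, proved by the method in \cite[Chapter~10]{breiman}. The use of Gaussian functions in Lemma~\ref{lem:gauss} is suggested by Lieb's theorem on Gaussian kernels \cite{lieb}. Tilted families play a role in Corollary~\ref{cor:when} like the one they play in mismatched guesswork \cite{mismatch}. Finally, the exponent \eqref{eq:var} alone could also be derived with lists ordered by empirical entropy, as in \cite{am}.

\noindent\textbf{Main Contributions:} Throughout, the alphabets are finite, the source and channel are memoryless, and $m$ and $\rho>0$ are fixed. We improve on \cite[Theorem~3]{source} as follows.
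\begin{itemize}
\item We optimize over all lists, and find the optimal moment up to constant factors for every source and channel (Theorem~\ref{thm:order}).
\item For $m\ge2$, under a generic non-lattice condition, we find the optimal moment up to a factor $1+o(1)$. One guessing rule, common to all agents, attains it (Theorem~\ref{thm:const}).
\item For posterior lists, when some posterior is non-uniform on its support, we find the exact order, and also the leading constant under a generic non-lattice condition (Theorem~\ref{thm:post}). The exponent is a convex minimization in one variable.
\item Under the same non-uniformity assumption, we characterize when posterior lists have the optimal exponent (Corollary~\ref{cor:when}). For every $m\ge2$ and $\rho$, there are examples in which their exponent is arbitrarily large while the optimal one is arbitrarily close to zero.
\end{itemize}
We do not determine the leading constants in lattice cases, which include the BEC and BSC with uniform input.

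\section{Notation and Background}\label{sec:notation}

Bold letters denote sequences of length $n$, and $\hat P_{\bx}$ and $\hat P_{\bx,\by}$ denote empirical distributions. A probability mass function (pmf) or channel applied to sequences means its memoryless extension. Logarithms are natural. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$, and $a_n\sim b_n$ if $a_n/b_n\to1$. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line.

\noindent\textbf{Guesswork with side-information:} The source is a pmf $P$ with full support on $\cX$. The channel is $W(y|x)$, and we assume that every $y\in\cY$ can occur. Let $P_{XY}(x,y)=P(x)W(y|x)$, and let $\cS$ be its support. Sums involving $x$ and $y$ are restricted to $\cS$. A guessing function assigns to each $\by$ a bijection $G(\cdot|\by)$ from $\cX^n$ to $\{1,\dots,|\cX|^n\}$. The posterior list $G^*$ sorts by decreasing $P_{X|Y}(\bx|\by)$, with any rule for ties. Arikan \cite{arikan} showed that $\E[G^*(\bX|\bY)^\rho]$ has exponent $\rho H_{1/(1+\rho)}(X|Y)$, where
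\begin{equation}\label{eq:arimoto}
H_\lambda(X|Y)=\frac{\lambda}{1-\lambda}\log\sum_y\Big(\sum_xP_{XY}(x,y)^\lambda\Big)^{1/\lambda}
\end{equation}
is Arimoto's conditional entropy.

\noindent\textbf{Reverse channels:} Given $m\ge1$ and $\rho>0$, put
\[
s=\frac\rho m,\qquad \alpha=\frac{m-1}{m+\rho},\qquad \beta=\frac{\rho}{m+\rho}=\frac{s}{1+s},\qquad q=\frac1{1-\alpha}=\frac{m+\rho}{1+\rho}.
\]
Note that $\alpha+\beta<1$. A \emph{reverse channel} is a conditional pmf $V(x|y)$ that is positive exactly on $\cS$. We write $G_V$ for any list sorted by decreasing $V(\bx|\by)$, and define
\begin{gather}
w_V(x)=\sum_yW(y|x)V(x|y)^{-s},\qquad Z(V)=\sum_xP(x)\,w_V(x)^m,\label{eq:Z}\\
Q_V(x,y)=\frac{P(x)\,w_V(x)^m}{Z(V)}\cdot\frac{W(y|x)V(x|y)^{-s}}{w_V(x)}.\label{eq:Q}
\end{gather}
The two factors in \eqref{eq:Q} are $Q_V(x)$ and $Q_V(y|x)$. Once $V$ is fixed, we write $Q=Q_V$ and
\[
\imath(x,y)=-\log V(x|y),\qquad \bar\imath=\E_Q[\imath],\qquad \imath_0=\imath-\bar\imath,\qquad S=S(\bx,\by)=\sum_{k=1}^n\imath(x_k,y_k).
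\]

\begin{definition}
Let $\Gamma_X$ be the additive subgroup of $\R$ generated by the differences $\imath(x,y)-\imath(x,y')$, and $\Gamma_Y$ the one generated by the differences $\imath(x,y)-\imath(x',y)$, all pairs being in $\cS$. Put
\[
\gamma(V)=\frac{m-1}2\,\one\{\Gamma_X\ne\{0\}\}+\frac\rho2\,\one\{\Gamma_Y\ne\{0\}\}.
\]
We call $V$ \emph{non-lattice} if both groups are dense in $\R$.
\end{definition}

Let $\theta_n=n^{-1/2}$ if $\Gamma_Y\neq\{0\}$, and $\theta_n=1$ otherwise. A sequence $\bx$ is \emph{typical} if $\hat P_\bx\ge Q_X/2$ entrywise, and likewise for $\by$. Atypical sequences have exponentially small $Q$-probability.

\noindent\textbf{Normal approximation:} Let $\Sigma$ be a sum of $n$ independent, uniformly bounded variables, with variance at least $cn$. By the Berry--Esseen theorem \cite[Section~XVI.5]{feller}, its distribution function is within $C/\sqrt n$ of the normal one with the same mean and variance. This has two consequences.
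\begin{itemize}
\item[(B1)] Every interval of length one has probability at most $C/\sqrt n$.
\item[(B2)] For each $R$ there are $D,c>0$ such that $\Pr\{z-D<\Sigma<z\}\ge c/\sqrt n$ and $\Pr\{\Sigma<z\}\ge c$ whenever $|z-\E\Sigma|\le R\sqrt n$ and $n$ is large.
\end{itemize}

The remaining notation is needed only for the leading constants. Let $\cH$ be the space of functions on $\cS$ with $Q$-mean zero, with inner product $\ip{g}{h}=\E_Q[gh]$ and norm $|\cdot|$. Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projections onto the subspaces $\cH_X$ and $\cH_Y$ of functions of $x$ alone and of $y$ alone. For a pair $(\bx,\by)$ of positive probability, set
\[
\hat\xi=\sqrt n\,\big(\hat P_{\bx,\by}/Q-1\big)\in\cH,\qquad\text{so that}\qquad S=n\bar\imath+\sqrt n\,\ip{\imath_0}{\hat\xi}.
\]
Then $\hat\xi_X=\Pi_X\hat\xi$ depends only on $\bx$, and $\hat\xi_Y=\Pi_Y\hat\xi$ only on $\by$. Under $Q$, the vector $\hat\xi$ converges in law to a standard Gaussian vector $\xi$ in $\cH$. Put $\xi_X=\Pi_X\xi$, $\xi_Y=\Pi_Y\xi$ and $T=\ip{\imath_0}{\xi}$. If $\Gamma_X\ne\{0\}$, then $T$ has a bounded normal density $f_X(\tau|u)$ given $\xi_X=u$, and we define
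\[
\DX[g](u)=f_X(\tau|u)\,\E[\,g(\xi)\mid \xi_X=u,\ T=\tau\,].
\]
The density $f_Y$ and the operator $\DY$ are defined in the same way.

\section{Decentralized Brute-Force Attack}

The password $\bX$ is i.i.d.\ with law $P$. Agent $i$ observes the output $\bY_{(i)}$ of the channel $W$, and the $m$ outputs are independent given $\bX$. If agent $i$ uses $G_i$, the cost of the attack is
\[
M_n(G_1,\dots,G_m)=\E\Big[\min_{1\le i\le m}G_i(\bX|\bY_{(i)})^\rho\Big].
\]

\noindent\textbf{Jointly Optimal Mechanism:} The agents choose their guessing functions together, before observing anything. The cost is $M_n^\circ=\min M_n(G_1,\dots,G_m)$. Shared randomness cannot lower it, because a randomized strategy is a mixture of deterministic ones.

\noindent\textbf{Posterior Mechanism:} Every agent uses $G^*$, as in \cite{source}. The cost is $M_n^*=M_n(G^*,\dots,G^*)$.

Both costs are governed by the function $Z$. The first involves its minimum over all reverse channels. The second involves its minimum over the tilted posteriors
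\[
V_\lambda(x|y)=\frac{P_{X|Y}(x|y)^\lambda}{\sum_{x'}P_{X|Y}(x'|y)^\lambda},\qquad (x,y)\in\cS,\quad\lambda\ge0 .
\]

\begin{lemma}\label{lem:opt}
The function $Z$ is strictly convex and has a unique minimizer $V^\circ$. It is the only reverse channel satisfying
\begin{equation}\label{eq:fixed}
Q_V(x|y)=V(x|y)\quad\text{on }\cS.
\end{equation}
If $\Psi$ is the $\cX\times\cY$ matrix with entries $(P(x)W(y|x)^m)^{1/(m+\rho)}$, then
\begin{align}
\log Z(V^\circ)&=(m+\rho)\log\|\Psi\|_{\ell_{1/\beta}\to\ell_q}\label{eq:norm}\\
&=\max_{U_{XY}}\big\{\rho H_U(X|Y)-D(U_X\|P)-mD(U_{Y|X}\|W|U_X)\big\}.\label{eq:var}
\end{align}
\end{lemma}

\begin{IEEEproof}
The map $v\mapsto v^{-s}$ is strictly convex and blows up at $0$, while $w\mapsto w^m$ is convex and increasing. So $Z$ has a unique minimizer, which is its only stationary point. Since $\partial Z/\partial V(x|y)=-\rho Z(V)Q_V(x,y)/V(x|y)$, stationarity means that $Q_V(x,y)/V(x|y)$ does not depend on $x$. This is \eqref{eq:fixed}.

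Write $Q=Q_{V^\circ}$ and $Z=Z(V^\circ)$. By \eqref{eq:Q} and \eqref{eq:fixed},
\begin{equation}\label{eq:factor}
P(x)W(y|x)^m=Z\,Q(x)\,Q(y|x)^m\,Q(x|y)^\rho .
\end{equation}
The norm in \eqref{eq:norm} is the maximum of $\sum_{x,y}\Psi(x,y)a(x)^\alpha b(y)^\beta$ over pmfs $a,b$. By \eqref{eq:factor}, this sum equals $Z^{1/(m+\rho)}\E_Q[(a/Q_X)^\alpha(b/Q_Y)^\beta]$. H\"older's inequality bounds the expectation by $1$, with equality at $a=Q_X$, $b=Q_Y$. Also by \eqref{eq:factor}, the objective in \eqref{eq:var} equals
\[
\log Z-D(U_X\|Q_X)-mD(U_{Y|X}\|Q_{Y|X}|U_X)-\rho D(U_{X|Y}\|Q_{X|Y}|U_Y),
\]
which is largest at $U=Q$.
\end{IEEEproof}

Condition \eqref{eq:fixed} says that $V^\circ(x|y)^{1+s}$ is proportional in $x$ to $P(x)w_{V^\circ}(x)^{m-1}W(y|x)$. Thus $G_{V^\circ}$ is the posterior list for a modified prior, which has one factor $w_{V^\circ}$ for each of the other agents. The modification can matter a great deal.

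\noindent\textbf{Toy Example:} Let $m\ge2$. Choose $s<u<v<\rho$ and $0<t<v/\rho$ with $t+v>1+u$, which is possible by taking $v$ near $\rho$ and $t$ near $1$. For $m=2$ and $\rho=1$, one may take $(u,v,t)=(0.6,0.9,0.8)$. The alphabet has $k$ common letters and $\lceil k^t\rceil$ rare letters. The rare letters have total probability $k^{-v}$, and letters of the same kind are equally likely. The channel always erases a rare letter. It erases a common letter with probability $k^{-u}$, and otherwise reveals it.

For large $k$, given an erasure, every common letter is more likely than every rare one. Hence each $V_\lambda$ gives a rare letter mass at most $1/k$, and
\[
\min_{\lambda\ge0}Z(V_\lambda)\ge k^{\rho-v}\to\infty\qquad(k\to\infty).
\]
The reverse channel that, after an erasure, spreads half of its mass evenly over each kind shows that
\[
1\le Z(V^\circ)\le k^{-v}(2\lceil k^t\rceil)^\rho+\big(1+k^{-u}(2k)^s\big)^m\to1 .
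\]
By Theorems~\ref{thm:order} and~\ref{thm:post} below, the exponent of the posterior mechanism tends to infinity with $k$, while the optimal exponent tends to zero.

Our proofs rest on two identities, valid for every $V$ and all nonnegative functions $G_i$. Under $Q$, let $\bX$ be i.i.d.\ $Q_X$, and let the $\bY_{(i)}$ be conditionally independent outputs of $Q_{Y|X}$. Put $S_i=S(\bX,\bY_{(i)})$. From \eqref{eq:Q} we get $P(x)\prod_iW(y_i|x)=Z(V)Q(x)\prod_iQ(y_i|x)V(x|y_i)^s$, and therefore
\begin{equation}\label{eq:tilt}
M_n(G_1,\dots,G_m)=Z(V)^n\,\E_Q\Big[e^{-s(S_1+\dots+S_m)}\min_iG_i(\bX|\bY_{(i)})^\rho\Big].
\end{equation}
For $\tau\in\R$, we always write $\ell=n\bar\imath+\tau\sqrt n$. Let
\[
\eta_i(\bx,\tau)=\sqrt n\;\E_Q\big[e^{-s(S-\ell)}\one\{G_i>e^\ell/\sqrt n\}\,\big|\,\bX=\bx\big].
\]
Insert $\min_iG_i^\rho=\int_0^\infty\rho t^{\rho-1}\prod_i\one\{G_i>t\}\,dt$ into \eqref{eq:tilt}, and substitute $t=e^\ell/\sqrt n$. Conditional independence and $\rho=ms$ give
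\begin{equation}\label{eq:layer}
\frac{n^{(m+\rho-1)/2}}{Z(V)^n}\,M_n(G_1,\dots,G_m)=\rho\int_\R\E_Q\Big[\prod_{i=1}^m\eta_i(\bX,\tau)\Big]d\tau .
\end{equation}

\subsection{Jointly Optimal Mechanism}

\begin{theorem}\label{thm:order}
For every $P$ and $W$, every $m\ge1$ and every $\rho>0$,
\[
M_n^\circ\asymp n^{-\gamma(V^\circ)}\,Z(V^\circ)^n .
\]
This order is attained when every agent uses $G_{V^\circ}$.
\end{theorem}

Agents that pool their observations act as a single agent with a product channel. So the case $m=1$ also gives the exact order for the centralized mechanism of \cite{source}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order}]
Take $V=V^\circ$, so that $Q(\bx|\by)=e^{-S}$. The upper bound is Lemma~\ref{lem:bounds}(a) in the Appendix. By Lemma~\ref{lem:bounds}(b), it suffices to find $c>0$ such that all guessing functions satisfy
\begin{equation}\label{eq:good}
Q\big\{\min_iG_i(\bX|\bY)\ge c\,\theta_ne^{S}\big\}\ge\tfrac12 .
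\end{equation}
Here all the $G_i$ are evaluated at a single pair $(\bX,\bY)$ drawn from $Q$.

If $\Gamma_Y=\{0\}$, then $S$ depends only on $\by$. Given $\by$, at most $ce^S$ sequences have $G_i<ce^S$, and each has probability at most $e^{-S}$. So \eqref{eq:good} holds with $c=1/(2m)$.

Otherwise $\theta_n=n^{-1/2}$. For every integer $j$, the same count gives
\[
Q\{G_i<c\,\theta_ne^S,\ j\le S<j+1\}\le c\,\theta_ne^{j+1}e^{-j}=ce/\sqrt n .
\]
By Chebyshev's inequality, there is $R$ with $Q\{|S-n\bar\imath|>R\sqrt n\}\le1/4$. Summing over $i$ and over at most $2R\sqrt n+2$ values of $j$, we see that the event in \eqref{eq:good} fails with probability at most $1/4+mce(2R+2)$. This is at most $1/2$ for small $c$.
\end{IEEEproof}

\begin{corollary}
Let the password consist of uniform bits. For the $\mathrm{BEC}(\epsilon)$ with $0<\epsilon<1$,
\[
M_n^\circ\asymp M_n^*\asymp n^{-(m-1)/2}\big(1-\epsilon+\epsilon2^{\rho/m}\big)^{mn}.
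\]
For the $\mathrm{BSC}(\delta)$ with $0<\delta<1/2$,
\[
M_n^\circ\asymp M_n^*\asymp n^{-(m+\rho-1)/2}\Big(\delta^{\frac m{m+\rho}}+(1-\delta)^{\frac m{m+\rho}}\Big)^{(m+\rho)n}.
\]
\end{corollary}

\begin{IEEEproof}
For $V=V_{1/(1+s)}$, the function $w_V$ is constant by symmetry. Hence \eqref{eq:fixed} holds, $V=V^\circ$, and $G^*$ is sorted by $V^\circ$. Both groups are nonzero for the BSC, and only $\Gamma_X$ is nonzero for the BEC. It remains to evaluate \eqref{eq:Z}.
\end{IEEEproof}

We turn to the leading constant. Keep $V=V^\circ$, and define the positive definite operator $L$ on $\cH$ and the number $\kappa$ by
\[
L=I-\alpha\Pi_X-\beta\Pi_Y,\qquad \kappa=\ip{\imath_0}{L^{-1}\imath_0}.
\]
For symmetric positive definite operators $A$ on $\cH_X$ and $B$ on $\cH_Y$, let
\begin{equation}\label{eq:NAB}
\Lambda=L+\alpha A\Pi_X+\beta B\Pi_Y,\qquad
N(A,B)=\left(\frac{(\det A)^\alpha(\det B)^\beta}{2\pi\,\ip{\imath_0}{\Lambda^{-1}\imath_0}\det\Lambda}\right)^{1/2}.
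\end{equation}

\begin{theorem}\label{thm:const}
Let $m\ge2$ and $\rho>0$, and suppose that $V^\circ$ is non-lattice. Then the maximum $N=\max_{A,B}N(A,B)$ exists, and
\[
M_n^\circ\sim K^\circ\,n^{-(m+\rho-1)/2}\,Z(V^\circ)^n,\qquad
K^\circ=m\Big(\frac m\rho\Big)^{m-1}\sqrt{\frac{2\pi\kappa}{m+\rho}}\;N^{m+\rho}.
\]
Moreover, there are guessing functions $G^{(n)}$ with $M_n(G^{(n)},\dots,G^{(n)})\sim M_n^\circ$.
\end{theorem}

\begin{remark}
If $|\cX|,|\cY|\ge2$, the hypothesis holds for Lebesgue-almost every $(P,W)$, by Lemma~\ref{lem:generic}. In that case, giving the agents different roles does not improve even the constant. This conclusion fails without side-information, where dividing the list among the agents gains a factor $m^\rho$ over a common list.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:const}]
Lemma~\ref{lem:gauss} shows that $N$ exists. Put $N_\tau=Ne^{-\tau^2/(2\kappa)}$, so that $K^\circ=\rho s^{-m}\int N_\tau^{m+\rho}d\tau$. The same lemma provides positive functions $a_\tau$ on $\cH_X$ and $b_\tau$ on $\cH_Y$, jointly continuous in $\tau$ and their argument, such that
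\begin{equation}\label{eq:pair}
\E\,a_\tau(\xi_X)=\E\,b_\tau(\xi_Y)=1,\qquad \DX[b_\tau^\beta]=N_\tau a_\tau^{1-\alpha},\qquad \DY[a_\tau^\alpha]=N_\tau b_\tau^{1-\beta}.
\end{equation}
We use this pair first to bound all lists from below, and then to construct one that meets the bound.

\emph{Converse.} Take arbitrary $G_1,\dots,G_m$ for each $n$. By \eqref{eq:layer} and Fatou's lemma, it suffices to show for each fixed $\tau$ that
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}\E_Q\prod_i\eta_i(\bX,\tau)\ge s^{-m}N_\tau^{m+\rho}.
\end{equation}
Fix $k>0$, and let $b=\min\{b_\tau,k\}$ and $F=\DX[b^\beta]$. The function $F$ is positive, bounded and continuous. Define
\[
\zeta_i(\bx)=\sqrt n\;\E_Q\big[b(\hat\xi_Y)\,e^{S-\ell}\,\one\{G_i\le e^\ell/\sqrt n\}\,\big|\,\bX=\bx\big].
\]
Since $Q(\bx|\by)=e^{-S}$, the quantity $\E_Q[e^S\one\{G_i\le t\}|\bY=\by]$ counts sequences of rank at most $t$. It is therefore at most $t$, and
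\begin{equation}\label{eq:budget}
\E_Q\,\zeta_i(\bX)\le\E_Q\,b(\hat\xi_Y)\le1+o(1).
\end{equation}
The indicators in $\eta_i$ and $\zeta_i$ are complementary. Thus, for every $\mu>0$,
\begin{align}
\eta_i+\mu\zeta_i&\ge\sqrt n\;\E_Q\big[\min\{e^{-s(S-\ell)},\,\mu\, b(\hat\xi_Y)e^{S-\ell}\}\,\big|\,\bX=\bx\big]\nonumber\\
&=\mu^\beta\big((1+1/s)F(\hat\xi_X)+o(1)\big).\label{eq:np}
\end{align}
For the equality, put $z=S-\ell+(\log\mu)/(1+s)$. The minimum becomes $\mu^\beta\min\{e^{-sz},be^z\}$, and $\int\min\{e^{-sz},be^z\}dz=(1+1/s)b^\beta$. Lemma~\ref{lem:llt} then gives \eqref{eq:np}, uniformly for bounded $\hat\xi_X$ and bounded $\log\mu$.

Fix $R\ge1$ and $\delta>0$. Let $z_i=\zeta_i+\delta$, and let $\Omega$ be the set of $\bx$ with $|\hat\xi_X|\le R$ and $\max_i\zeta_i\le R$. By \eqref{eq:budget} and Markov's inequality, $Q(\Omega^c)\le C/R$. For $\bx\in\Omega$, choose $\mu=(F(\hat\xi_X)/z_i)^{1+s}$, whose logarithm is bounded on $\Omega$. Then \eqref{eq:np} gives, uniformly on $\Omega$,
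\[
\eta_i\ge(1-o(1))\,s^{-1}F(\hat\xi_X)^{1+s}z_i^{-s}.
\]
H\"older's inequality, with weights $1/(1+\rho)$ and $m$ times $s/(1+\rho)$, gives
\[
\big(\E_Q[\one_\Omega F^q]\big)^{1+\rho}\le\E_Q\Big[\one_\Omega F^{m+\rho}\prod_iz_i^{-s}\Big]\prod_i(\E_Qz_i)^s .
\]
Combining the last two displays with \eqref{eq:budget} and the central limit theorem, we obtain for large $R$
\[
\liminf_{n\to\infty}\E_Q\prod_i\eta_i\ge s^{-m}(1+\delta)^{-\rho}\big(\E F(\xi_X)^q-C/R\big)^{1+\rho}.
\]
Let $R\to\infty$ and $\delta\to0$, and then $k\to\infty$. By \eqref{eq:pair}, $F^q$ increases to $N_\tau^qa_\tau$, whose mean is $N_\tau^q$. Since $q(1+\rho)=m+\rho$, this proves \eqref{eq:goal}.

\emph{Achievability.} Define the positive continuous function
\[
r(\xi)=N_T\,a_T(\xi_X)^{-\alpha}\,b_T(\xi_Y)^{1-\beta},\qquad T=\ip{\imath_0}{\xi}.
\]
We have $(1-\beta)s=\beta$ and $1-\alpha(1+s)=1/m$. So \eqref{eq:pair} gives
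\begin{equation}\label{eq:rprop}
\DY[1/r]=1,\qquad \DX[r^s]=N_\tau^{1+s}a_\tau^{1/m}.
\end{equation}
Given $\by$, let $G'$ list first the sequences with $|\hat\xi|\le R$, in increasing order of $S+\log r(\hat\xi)$, and then all others. Let $\chi:\cH\to[0,1]$ be continuous, compactly supported and equal to $1$ on the ball of radius $R$. Take a pair $(\bx,\by)$ with $|\hat\xi|\le R$, and let $\ell$ be its value of $S+\log r(\hat\xi)$. The corresponding $\tau$ is bounded. Counting the sequences that can precede $\bx$, and applying Lemma~\ref{lem:llt} conditionally on $\by$, we get
\begin{align*}
G'(\bx|\by)&\le e^\ell\,\E_Q\big[\chi(\hat\xi)\,e^{S-\ell}\,\one\{S-\ell\le-\log r(\hat\xi)\}\,\big|\,\bY=\by\big]\\
&=\frac{e^\ell}{\sqrt n}\big(\DY[\chi/r](\hat\xi_Y)+o(1)\big).
\end{align*}
By \eqref{eq:rprop}, $G'\le(1+o(1))\,r(\hat\xi)e^S/\sqrt n$ uniformly on $|\hat\xi|\le R$. As this holds for each fixed $R$, it also holds for some $R=R_n$ that tends to infinity slowly enough. We use this $R_n$.

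Now fix $\delta\in(0,1)$, and let $G$ sort by increasing $\min\{G'/(1-\delta),\,G_V/\delta\}$. At most $(1-\delta)t+\delta t=t$ sequences have a value at most $t$. Hence $G\le G'/(1-\delta)$ and $G\le G_V/\delta$. Lemma~\ref{lem:eval}(a) and \eqref{eq:rprop} give
\[
\limsup_{n\to\infty}\frac{n^{(m+\rho-1)/2}}{Z(V)^n}M_n(G,\dots,G)\le\frac{\rho s^{-m}}{(1-\delta)^{\rho}}\int N_\tau^{m+\rho}\,\E\,a_\tau(\xi_X)\,d\tau=\frac{K^\circ}{(1-\delta)^{\rho}}.
\]
Letting $\delta$ tend to zero slowly with $n$ completes the proof.
\end{IEEEproof}

\subsection{Posterior Mechanism}

Call the posterior \emph{flat} if $P_{X|Y}(\cdot|y)$ is uniform on its support for every $y$. In that case every ordering of the possible passwords is a posterior list, and $M_n^*$ is decided by the rule for ties. We exclude this case.

The function $\lambda\mapsto\log Z(V_\lambda)$ is analytic. It is convex, because each $1/V_\lambda(x|y)$ is log-convex in $\lambda$, and sums and positive powers preserve log-convexity. It tends to infinity with $\lambda$, because some entry of $V_\lambda$ tends to zero. Hence it has a unique minimizer $\lambda^*\in[0,\infty)$. In this subsection $V=V^*=V_{\lambda^*}$. The derivative of $-\log V_\lambda(x|y)$ at $\lambda^*$ is
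\[
d(x,y)=-\log P_{X|Y}(x|y)+\sum_{x'}V^*(x'|y)\log P_{X|Y}(x'|y).
\]
Writing $g^\perp=g-\E_Q[g|X]$, we define
\begin{align*}
\sigma^2&=\sum_{x,y}Q(y)V^*(x|y)\,d(x,y)^2, & v_0&=\E_Q[(\imath^\perp)^2],\\
v_1&=m\operatorname{Var}_Q\big(\E_Q[d|X]\big)+\E_Q[(d^\perp)^2], & v_2&=\E_Q[(d^\perp)^2]-\big(\E_Q[d^\perp\imath^\perp]\big)^2/v_0 ,
\end{align*}
where $v_2$ is used only when $v_0>0$.

\begin{theorem}\label{thm:post}
Let $m\ge1$ and $\rho>0$, and suppose that the posterior is not flat. For every rule for ties,
\[
M_n^*\asymp n^{-\gamma(V^*)}\,Z(V^*)^n,\qquad Z(V^*)=\min_{\lambda\ge0}Z(V_\lambda).
\]
If $V^*$ is non-lattice, then $M_n^*\sim K^*n^{-(m+\rho-1)/2}Z(V^*)^n$, where
\[
K^*=\frac{\sqrt m\,(m/\rho)^{m-1}}{\big[2\pi(\lambda^*\sigma)^2\big]^{\rho/2}\,\big[2\pi v_0(1+sv_2/\sigma^2)\big]^{(m-1)/2}\,\big[1+sv_1/\sigma^2\big]^{1/2}} .
\]
\end{theorem}

The non-lattice condition is again generic, by Lemma~\ref{lem:generic}.

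\begin{IEEEproof}[Proof of Theorem~\ref{thm:post}]
The list $G^*$ is sorted by $V^*$, so Lemma~\ref{lem:bounds}(a) gives the upper bound. For the lower bound we verify \eqref{eq:good} for $G^*$.

The derivative of $\log Z(V_\lambda)$ at $\lambda^*$ is $\rho\,\E_Q[d]$. Hence $\E_Q[d]=0$ if $\lambda^*>0$, and $\E_Q[d]\ge0$ if $\lambda^*=0$. Also $\imath(x,y)=\lambda^*d(x,y)+h(y)$, where $h(y)$ is the entropy of $V^*(\cdot|y)$. Put $\Delta=\sum_kd(x_k,y_k)$. Given $\by$, the posterior list sorts by increasing $\Delta$.

Draw $\bX'$ from $V^*(\cdot|\by)$, and let $S'$ and $\Delta'$ be the values of $S$ and $\Delta$ at $(\bX',\by)$. Then $S'-S=\lambda^*(\Delta'-\Delta)$, and counting gives
\begin{equation}\label{eq:sandwich}
\E\big[e^{S'}\one\{\Delta'<\Delta\}\big]\le G^*(\bx|\by)\le\E\big[e^{S'}\one\{\Delta'\le\Delta\}\big].
\end{equation}
The sum $\Delta'$ has mean zero. For typical $\by$ its variance is at least $cn$, since the posterior is not flat.

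Suppose that $\lambda^*>0$, so that $\theta_n=n^{-1/2}$. For large $R$ and $n$, with $Q$-probability at least $1/2$, the sequence $\by$ is typical and $|\Delta|\le R\sqrt n$. On this event, \eqref{eq:sandwich} and (B2) give $G^*\ge ce^{S-\lambda^*D}/\sqrt n$. Suppose instead that $\lambda^*=0$, so that $\theta_n=1$ and $S'=S$. With $Q$-probability at least $1/2$, the sequence $\by$ is typical and $\Delta\ge-R\sqrt n$. Then (B2) gives $G^*\ge e^S\Pr\{\Delta'<-R\sqrt n\}\ge ce^S$. In both cases Lemma~\ref{lem:bounds}(b) applies.

Now let $V^*$ be non-lattice, which forces $\lambda^*>0$. Apply Lemma~\ref{lem:llt}, conditionally on $\by$, to the pmf $Q(y)V^*(x|y)$ and the function $\imath$. Under this pmf, $\imath$ still has mean $\E_Q[h]=\bar\imath$. The associated density $f_Y(\cdot|v)$ has mean $\ip{h-\bar\imath}{v}$ and variance $(\lambda^*\sigma)^2$. Take $\ell=S(\bx,\by)$, so that $\tau-\ip{h-\bar\imath}{\hat\xi_Y}=\lambda^*\ip{d}{\hat\xi}$. The test functions $e^z\one\{z<0\}$ and $e^z\one\{z\le0\}$ evaluate the two sides of \eqref{eq:sandwich}. Thus, uniformly for bounded $\hat\xi$,
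\[
G^*=(1+o(1))\frac{r(\hat\xi)e^S}{\sqrt n},\qquad r(\xi)=\frac{\exp\{-\ip{d}{\xi}^2/(2\sigma^2)\}}{\sqrt{2\pi}\,\lambda^*\sigma}.
\]
By Lemma~\ref{lem:eval}, the leading constant is $\rho s^{-m}\int\E\big[(\DX[r^s](\xi_X))^m\big]d\tau$.

To evaluate the integral, let $\xi_i=\xi_X+\xi_i^\perp$ for $1\le i\le m$. Here the $\xi_i^\perp$ are standard Gaussian vectors in the orthogonal complement of $\cH_X$, independent of each other and of $\xi_X$. Put $T_i=\ip{\imath_0}{\xi_i}$. The integral equals the density at zero of $(T_i-T_1)_{i\ge2}$, which is $m^{-1/2}(2\pi v_0)^{-(m-1)/2}$, multiplied by $\E[\prod_ir(\xi_i)^s\mid T_1=\dots=T_m]$.

Apply to $(\xi_1,\dots,\xi_m)$ an orthogonal matrix with first row $m^{-1/2}(1,\dots,1)$. The resulting vectors are independent, and the conditioning says that the last $m-1$ of them are orthogonal to $\imath^\perp$. So $\sum_i\ip{d}{\xi_i}^2$ becomes a sum of squares of independent centered normal variables, one of variance $v_1$ and $m-1$ of variance $v_2$. A variable of variance $v$ contributes the factor $(1+sv/\sigma^2)^{-1/2}$. Collecting the factors gives $K^*$.
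\end{IEEEproof}

We can now answer the question raised in \cite[Remark~1]{source}.

\begin{corollary}\label{cor:when}
Suppose that the posterior is not flat. If $V^\circ=V_\lambda$ for some $\lambda\ge0$, then $M_n^*\asymp M_n^\circ$. Otherwise $M_n^*/M_n^\circ$ grows exponentially.

In particular, fix $m\ge2$, $\rho>0$, and a channel $W$ with positive entries whose rows are not all equal. Then the first alternative holds for exactly one source, namely the $P$ that maximizes $H_{m/(m+\rho)}(X|Y)$.
\end{corollary}

\begin{IEEEproof}
The first part follows from Theorems~\ref{thm:order} and~\ref{thm:post} and the uniqueness of $V^\circ$.

For a channel as in the second part, the posterior is never flat. By \eqref{eq:fixed}, we have $V_\lambda=V^\circ$ if and only if
\[
w_{V_\lambda}(x)^{m-1}\big(P(x)W(y|x)\big)^{1-\lambda(1+s)}
\]
does not depend on $x$. If $\lambda(1+s)\ne1$, this would make $W(y|x)$ a function of $x$ times a function of $y$, so its rows would be equal. The condition is therefore that $\lambda=1/(1+s)=m/(m+\rho)$ and that $w_{V_\lambda}$ is constant.

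For this $\lambda$, let $\Phi(P)$ be the sum inside the logarithm in \eqref{eq:arimoto}. Differentiation gives $\partial\Phi/\partial P(x)=w_{V_\lambda}(x)$. By the reverse Minkowski inequality, $\Phi$ is strictly concave on the simplex, and its inward derivative at the boundary is infinite. So its maximizer is interior and is the only point at which $w_{V_\lambda}$ is constant.
\end{IEEEproof}

For the $\mathrm{BSC}(\delta)$ with $0<\delta<1/2$, the maximizer is uniform by symmetry. With two or more agents, any bias in the password bits thus makes posterior lists exponentially suboptimal.

\appendices
\section{Additional Lemmas}

The first lemma turns estimates on ranks into estimates on the cost.

\begin{lemma}\label{lem:bounds}
Let $V$ be any reverse channel.
\begin{itemize}
\item[(a)] We have $G_V\le e^S$, and $G_V\le C\theta_ne^S$ when $\by$ is typical. Moreover, $M_n(G_V,\dots,G_V)\le Cn^{-\gamma(V)}Z(V)^n$.
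\item[(b)] If $G_1,\dots,G_m$ satisfy \eqref{eq:good}, then $M_n(G_1,\dots,G_m)\ge c'n^{-\gamma(V)}Z(V)^n$, where $c'>0$ depends on $c$ but not on $n$ or the lists.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Draw $\bX'$ from $V(\cdot|\by)$ and put $S'=S(\bX',\by)$. Then $G_V\le\E[e^{S'}\one\{S'\le S\}]\le e^S$. If $\Gamma_Y\ne\{0\}$ and $\by$ is typical, then $S'$ has variance at least $cn$, and (B1) improves the bound to $\sum_{j\ge0}e^{S-j}C/\sqrt n$.

The integrand in \eqref{eq:tilt} is thus at most $1$, so atypical sequences make an exponentially small contribution. When all sequences are typical, the integrand is at most $C\theta_n^\rho\exp\{-s\sum_i(S_i-\min_jS_j)\}$. This suffices if $\Gamma_X=\{0\}$. Otherwise, sum over the index attaining the minimum and condition on the corresponding $S_j$. For typical $\bx$, the conditional mean of the exponential is at most
\[
m\sup_z\big(\E_Q[e^{-s(S-z)}\one\{S\ge z\}\mid\bX=\bx]\big)^{m-1}\le Cn^{-(m-1)/2},
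\]
again by (B1).

(b) Intersect the event in \eqref{eq:good} with $\{|S-n\bar\imath|\le R\sqrt n\}$. For large $R$, this gives a set $\cA$ of pairs with $Q(\cA)\ge1/4$. Split it into the sets $\cA_j=\cA\cap\{j\le S<j+1\}$. For a given $\bx$, at most $k_n$ of them have positive conditional probability, where $k_n=1$ if $\Gamma_X=\{0\}$ and $k_n=2R\sqrt n+2$ otherwise. If all $m$ pairs $(\bX,\bY_{(i)})$ lie in the same $\cA_j$, the integrand in \eqref{eq:tilt} is at least $(c\theta_n/e)^\rho$. By convexity, this event has probability
\[
\E_Q\sum_jQ(\cA_j|\bX)^m\ge k_n^{1-m}\,\E_Q\big[Q(\cA|\bX)^m\big]\ge k_n^{1-m}4^{-m}.
\]
Multiplying the two bounds proves the claim.
\end{IEEEproof}

The next lemma is a local limit theorem for $S$, joint with a central limit theorem for the type. It applies to any pmf $Q$ with support $\cS$ and any function $\imath$ on $\cS$, with the notation of Section~\ref{sec:notation} formed from this pair.

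\begin{lemma}\label{lem:llt}
Suppose that $\Gamma_X$ is dense. Let $g:\R\times\cH\to\R$ be measurable, with $(1+z^2)g(z,\xi)$ bounded, and continuous outside the graph $\{z=z_0(\xi)\}$ of a continuous function $z_0$. Then, uniformly for bounded $\tau$ and $\hat\xi_X$,
\[
\sqrt n\;\E_Q\big[g(S-\ell,\hat\xi)\,\big|\,\bX=\bx\big]=\DX\Big[\int g(z,\cdot)\,dz\Big](\hat\xi_X)+o(1).
\]
The same holds with $X$ and $Y$ exchanged.
\end{lemma}

\begin{IEEEproof}
The main term is continuous in $(\tau,\hat\xi_X)$. By compactness, it suffices to prove convergence along any subsequence on which $\tau_n\to\tau$ and $\hat\xi_X\to u$. For $\vartheta\in\cH$, let $\varphi_x(\vartheta)=\sum_yQ(y|x)e^{\mathrm i\vartheta(x,y)}$. The conditional characteristic function of $\hat\xi$ satisfies
\[
\phi_n(\vartheta)=\prod_x\varphi_x(\vartheta/\sqrt n)^{n\hat P_\bx(x)}\longrightarrow\phi(\vartheta)=e^{\mathrm i\ip{\vartheta}{u}-|\vartheta-\Pi_X\vartheta|^2/2},
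\]
by the central limit theorem. Let
\[
h_0(z)=\frac{\sin^2z}{z^2}+\frac{\cos^2z}{(z-\pi/2)^2}\ge\frac c{1+z^2},
\]
and let $h(z)=h_0(z)e^{\mathrm i\omega_0z}$ with $\omega_0\in\R$. The Fourier transform $\hat h(\omega)=\int h(z)e^{-\mathrm i\omega z}dz$ is continuous and compactly supported. Fourier inversion gives
\begin{equation}\label{eq:fourier}
\sqrt n\;\E_Q\big[h(S-\ell)e^{\mathrm i\ip{\vartheta}{\hat\xi}}\,\big|\,\bX=\bx\big]=\frac1{2\pi}\int\hat h(\omega/\sqrt n)\,e^{-\mathrm i\omega\tau_n}\phi_n(\vartheta+\omega\imath_0)\,d\omega .
\end{equation}
For large $n$ the sequence $\bx$ is typical, so $|\phi_n(\vartheta)|\le\psi(\vartheta/\sqrt n)^n$ with $\psi=\prod_x|\varphi_x|^{Q(x)/2}$. Near the origin, $\psi(\vartheta)\le e^{-c|\vartheta-\Pi_X\vartheta|^2}$. Since $\imath_0\ne\Pi_X\imath_0$, this gives an integrable bound on the integrand for $|\omega|\le\epsilon\sqrt n$, if $\epsilon$ is small. For $\omega'\ne0$ we have $\psi(\omega'\imath_0)<1$, since otherwise $\Gamma_X\subset(2\pi/\omega')\mathbb Z$. By continuity and compactness, the integrand is exponentially small for $\epsilon\sqrt n\le|\omega|\le C\sqrt n$, and it vanishes beyond this range. So \eqref{eq:fourier} converges to
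\[
\frac{\hat h(0)}{2\pi}\int e^{-\mathrm i\omega\tau}\phi(\vartheta+\omega\imath_0)\,d\omega=\Big(\int h(z)\,dz\Big)\,\DX\big[e^{\mathrm i\ip{\vartheta}{\cdot}}\big](u).
\]
By L\'evy's continuity theorem, the conditional law of $(S-\ell,\hat\xi)$, weighted by $\sqrt n\,h_0(z)$, converges weakly to the product of $h_0(z)dz$ and the measure $\DX[\,\cdot\,](u)$. The function $g/h_0$ is bounded, and is continuous almost everywhere for this limit. Integrating it proves the lemma.
\end{IEEEproof}

The following is the sharp counterpart of Lemma~\ref{lem:bounds}.

\begin{lemma}\label{lem:eval}
Let $V$ be non-lattice, let $r:\cH\to(0,\infty)$ be continuous, and let $G$ be a sequence of guessing functions with $G\le CG_V$. Let $\widetilde M_n$ be the left side of \eqref{eq:layer} when all agents use $G$, and put
\[
J(r)=\rho s^{-m}\int_\R\E\big[(\DX[r^s](\xi_X))^m\big]\,d\tau .
\]
\begin{itemize}
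\item[(a)] If $G\le(1+o(1))\,r(\hat\xi)e^S/\sqrt n$ uniformly for bounded $\hat\xi$, then $\limsup\widetilde M_n\le J(r)$.
\item[(b)] If $G\ge(1-o(1))\,r(\hat\xi)e^S/\sqrt n$ uniformly for bounded $\hat\xi$, then $\liminf\widetilde M_n\ge J(r)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Write $\eta$ for the common value of the $\eta_i$.

(a) The integrand in \eqref{eq:tilt} is bounded. We may therefore set $G$ to zero whenever $\bx$ or $\by$ is atypical, which changes $\widetilde M_n$ by $o(1)$. Now $G\le C_1e^S/\sqrt n$ everywhere by Lemma~\ref{lem:bounds}(a), and then $\eta\le C$ by (B1).

We first discard large $\tau$. We have
\[
\int_{|\tau|>R}\E_Q[\eta^m]\,d\tau\le C\,\E_Q\int_{|\ell-n\bar\imath|>R\sqrt n}e^{-s(S-\ell)}\one\{\ell<S+\log C_1\}\,d\ell .
\]
The inner integral is at most $C_1^s/s$, and is uniformly $o(1)$ when $|S-n\bar\imath|\le R\sqrt n/2$. By Chebyshev's inequality, the upper limit of the left side is at most $C/R^2$.

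Next fix $\tau$, $\epsilon>0$ and $k>0$. The function $\tilde r(\xi)=\min\{C_1,\ (1+\epsilon)r(\xi)+C_1\max(|\xi|-k,0)\}$ is positive, bounded and continuous, and $G\le\tilde r(\hat\xi)e^S/\sqrt n$ for large $n$. Lemma~\ref{lem:llt} with $g=e^{-sz}\one\{z>-\log\tilde r(\xi)\}$ gives $\eta\le s^{-1}\DX[\tilde r^s](\hat\xi_X)+o(1)$ for bounded $\hat\xi_X$. Since $\eta$ is bounded and $\hat\xi_X$ converges in law,
\[
\limsup_{n\to\infty}\E_Q[\eta^m]\le s^{-m}\,\E\big[(\DX[\tilde r^s](\xi_X))^m\big].
\]
As $k\to\infty$ and $\epsilon\to0$, the function $\tilde r$ converges boundedly to $\min\{C_1,r\}\le r$. So the bound holds with $r$ in place of $\tilde r$. Apply the reverse Fatou lemma on $|\tau|\le R$, and let $R\to\infty$.

(b) Let $0<\epsilon<1$, and let $\chi:\cH\to[0,1]$ be continuous and compactly supported. Lemma~\ref{lem:llt} with $g=\chi(\xi)e^{-sz}\one\{z>-\log((1-\epsilon)r(\xi))\}$ gives $\eta\ge s^{-1}(1-\epsilon)^s\,\DX[\chi r^s](\hat\xi_X)-o(1)$ for bounded $\hat\xi_X$. Take $m$-th powers and expectations, let $n\to\infty$, and then let $\chi\uparrow1$ and $\epsilon\to0$. Fatou's lemma in $\tau$ completes the proof.
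\end{IEEEproof}

We now construct the functions used in the proof of Theorem~\ref{thm:const}.

\begin{lemma}\label{lem:gauss}
Let $m\ge2$, and suppose that $\Gamma_X$ and $\Gamma_Y$ are both nonzero. Then $N(A,B)$ attains its maximum $N$, and there are positive, jointly continuous $a_\tau$ and $b_\tau$ satisfying \eqref{eq:pair} with $N_\tau=Ne^{-\tau^2/(2\kappa)}$.
\end{lemma}

\begin{IEEEproof}
Let $f$ be the density of $T$, and define the measure $\nu_\tau$ by $\nu_\tau(g)=f(\tau)\E[g(\xi)|T=\tau]$. Then $\nu_\tau(g)=\E\,\DX[g](\xi_X)=\E\,\DY[g](\xi_Y)$. Let $\mathcal G_X$ be the set of densities of nondegenerate Gaussian laws on $\cH_X$ with respect to the standard one. Its members are
\[
a(u)=(\det A)^{1/2}\exp\big\{\tfrac12|u|^2-\tfrac12\ip{u-\mu}{A(u-\mu)}\big\}.
\]
Define $\mathcal G_Y$ in the same way, with members $b$ and parameters $B,\mu'$. Since $f_X$ and $f_Y$ are bounded, $\nu_\tau(a)\le C$ and $\nu_\tau(b)\le C$.

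The product $a^\alpha b^\beta e^{-|\xi|^2/2}$ equals $(\det A)^{\alpha/2}(\det B)^{\beta/2}e^{-p(\xi)/2}$, where
\[
p(\xi)=\ip{\xi}{L\xi}+\alpha\ip{\xi_X-\mu}{A(\xi_X-\mu)}+\beta\ip{\xi_Y-\mu'}{B(\xi_Y-\mu')}.
\]
The quadratic part of $p$ is $\ip{\xi}{\Lambda\xi}$. Completing the square on the hyperplane $\{T=\tau\}$ gives
\[
\nu_\tau(a^\alpha b^\beta)=N(A,B)\exp\big\{-\tfrac12\min_{T=\tau}p(\xi)\big\}.
\]
On this hyperplane $\ip{\xi}{L\xi}\ge\tau^2/\kappa$, with equality at $\xi^\tau=\tau L^{-1}\imath_0/\kappa$. Hence $\min p\ge\tau^2/\kappa$, with equality when $\mu=\Pi_X\xi^\tau$ and $\mu'=\Pi_Y\xi^\tau$, whatever $A$ and $B$ are.

To see that the maximum is attained, take $\tau=0$ and zero means, and put $t=\alpha/(1-\beta)\in(0,1)$. H\"older's inequality gives
\[
N(A,B)\le\nu_0(a^t)^{1-\beta}\nu_0(b)^\beta\le C\big(\E\,a(\xi_X)^t\big)^{1-\beta},\qquad \E\,a(\xi_X)^t=\prod_j\Big(\frac{\lambda_j^t}{1-t+t\lambda_j}\Big)^{1/2},
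\]
where the $\lambda_j$ are the eigenvalues of $A$. Each factor is at most $1$, and tends to $0$ as $\lambda_j$ tends to $0$ or $\infty$. The same argument applies to $B$. So the positive continuous function $N(A,B)$ has a maximizer. Let $a_\tau$ and $b_\tau$ have these operators and the means $\Pi_X\xi^\tau$ and $\Pi_Y\xi^\tau$. They maximize $\nu_\tau(a^\alpha b^\beta)$ over $\mathcal G_X\times\mathcal G_Y$, and the maximum is $N_\tau$.

Finally, let $F=\DX[b_\tau^\beta]$. This Gaussian integral converges because $\beta<1$, and it is the exponential of a polynomial of degree at most two. By Jensen's inequality $F^{1/\beta}\le C\,\DX[b_\tau]$, which has finite mean. Since $q<1/\beta$, we get $\E F^q<\infty$, and hence $F^q/\E F^q\in\mathcal G_X$. For every $a\in\mathcal G_X$, H\"older's inequality gives
\[
\nu_\tau(a^\alpha b_\tau^\beta)=\E[a^\alpha F]\le(\E F^q)^{1/q},
\]
with equality exactly when $a=F^q/\E F^q$. The optimality of $a_\tau$ therefore forces $a_\tau=F^q/\E F^q$ and $(\E F^q)^{1/q}=N_\tau$. That is, $F=N_\tau a_\tau^{1-\alpha}$. The last identity in \eqref{eq:pair} follows by exchanging $(X,\alpha)$ and $(Y,\beta)$.
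\end{IEEEproof}

The last lemma shows that the non-lattice hypotheses are generic.

\begin{lemma}\label{lem:generic}
Fix $m$, $\rho$ and alphabets with $|\cX|,|\cY|\ge2$. For Lebesgue-almost every $(P,W)$, the posterior is not flat and both $V^\circ$ and $V^*$ are non-lattice.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal U$ be the set of positive pmfs $U$ on $\cX\times\cY$ for which $U_{X|Y}$ is not flat. It is obtained from the open simplex by removing an affine set of codimension at least two, so it is open, connected and of full measure. Let $\lambda(U)$ be a positive analytic function on $\mathcal U$ that is invariant under relabeling of the letters. We claim that $V(x|y)\propto U(x|y)^{\lambda(U)}$ is non-lattice for almost every $U$.

A subgroup of $\R$ that is not dense is cyclic. So if $V$ is not non-lattice, there is a nonzero $(j,k)\in\mathbb Z^2$ for which one of the analytic functions
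\[
j[\imath(1,1)-\imath(2,1)]+k[\imath(1,2)-\imath(2,2)],\qquad j[\imath(1,1)-\imath(1,2)]+k[\imath(2,1)-\imath(2,2)]
\]
vanishes. The zero set of a nonzero analytic function on $\mathcal U$ is null, so it suffices to show that neither function vanishes identically.

Take $U(\cdot|1)$ uniform, and take $U(\cdot|2)$ with distinct entries, the smallest two being at $x=1,2$. At this point the first function vanishes only if $k=0$. After exchanging the outputs $1$ and $2$, it vanishes only if $j=0$. The two brackets in the second function are $D_x=\log(|\cX|V(x|2))$ for $x=1,2$. They satisfy $D_1\ne D_2$, and $D_1+D_2<0$ by the arithmetic--geometric mean inequality. Exchanging the inputs $1$ and $2$ exchanges them. As $(D_1,D_2)$ and $(D_2,D_1)$ are linearly independent, the second function cannot vanish at both points. This proves the claim.

For $V^*$, take $U=P_{XY}$ and $\lambda(U)=\lambda^*$. At $\lambda=0$ we have $Q_{V_0}=P_{XY}$, and the derivative of $\log Z(V_\lambda)$ is at most $\rho(H(X|Y)-\log|\cX|)<0$. So $\lambda^*>0$. The second derivative at $\lambda^*$ equals $\rho\sigma^2$ plus nonnegative variance terms, so it is positive. By the implicit function theorem $\lambda^*$ is analytic, and the claim applies.

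For $V^\circ$, take $U=Q_{V^\circ}$ and $\lambda(U)=1$, as \eqref{eq:fixed} allows. By \eqref{eq:factor}, a positive pair $(P,W)$ is recovered from $U$ by the smooth formulas
\[
W(y|x)\propto U(y|x)U(x|y)^s,\qquad P(x)\propto U(x)\Big(\sum_yU(y|x)U(x|y)^s\Big)^m .
\]
A smooth map between spaces of the same dimension sends null sets to null sets. Hence the exceptional pairs $(P,W)$ form a null set.
\end{IEEEproof}

\end{document}
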